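# A Short Convergence Proof for a Predictor-based Planar Attitude and Position Observer with Delayed Landmark Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Senejohnny and Namvar on global exponential convergence of their predictive observer for a rigid body in the plane. As in their work, the velocities are bounded, the landmarks are not collinear, and the sensor delay is known and constant. Multiplying the estimation error by the information matrix of the observer cancels the feedback term. What remains is a scalar inequality, which is integrated once. No Lyapunov–Krasovskii functional is constructed and no auxiliary constant is tuned. The argument needs one smallness condition on the variation of the angular velocity, integrated over one delay interval. This condition follows from the original delay bound, and under it every positive observer gain is admissible.

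## I. INTRODUCTION

The problem considered here is to recover the current attitude and position of a planar rigid body from its velocities and from its view of known landmarks. Velocity readings are available at once. Landmark readings usually pass through image processing and arrive late, so an observer has to predict across the delay.

For time-invariant plants, Krstic and Smyshlyaev [2], [3] modelled the sensor delay by a transport equation and designed a predictor for the resulting ODE-PDE cascade. In [1], Senejohnny and Namvar adapted this design to planar rigid bodies. Their main theorem gives exponential convergence when the delay is below a threshold and the gain lies in a certain interval. Its proof combines a two-part Lyapunov–Krasovskii functional, a Gramian bound from the literature, Young's inequality with several free constants, and a separate comparison of norms.

Other designs for delayed outputs include the predictors on Lie groups in [4], the attitude estimator in [5], the PDE-based observer in [6], and the parameter-estimation observer in [7], which has a very short analysis. These works concern different observers. We know of no other proof of the theorem in [1].

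The contribution of this paper is an elementary proof of that theorem. We retain the change of variables of [1]–[3] and replace the stability analysis that follows it. If $P$ is the matrix whose inverse appears in the observer gain and $Z$ is the rotated estimation error, then $PZ$ obeys an equation with no feedback term. Its norm is damped at rate $\varepsilon$ and driven only by the prediction mismatch and the initial data. One exchange of the order of integration shows that the damping prevails. The gain interval of [1] turns out to be unnecessary.

Two of the ideas used are classical. Tracking the product of an information matrix and an estimation error is standard in least-squares identification [8, Ch. 4], [9, Ch. 8]. Balancing a delayed term against damping in an $L_1$ sense is standard for positive delay systems [10], and the resulting rate equation is of Halanay type [11]. No result from these works is needed below.

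Section II sets up the model and Section III recalls the observer. Section IV states the results. Section V transfers them to the PDE-free realization, Section VI evaluates them on the robot of [1], and Section VII concludes. The proofs of the theorems are in the Appendix.

## II. PROBLEM STATEMENT AND PRELIMINARIES

The attitude $\mathcal R\in SO(2)$ and the position $\mathcal P\in\mathbb R^2$, expressed in the body frame, satisfy

$$
\dot{\mathcal R}=-S(\omega)\mathcal R,\qquad \dot{\mathcal P}=-S(\omega)\mathcal P+v,\qquad S(\omega)=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},
$$

where the velocities $\omega$ and $v$ are bounded and measured. A landmark at $p_i\in\mathbb R^2$ produces the reading $\mathcal Rp_i-\mathcal P$, which is received after a known constant delay $D>0$.

### A. Embedding into the Euclidean Space

Stack $\mathcal P$ and the columns of $\mathcal R$ into $X\in\mathbb R^6$. Then

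$$
\dot X(t)=A(t)X(t)+B(t),\qquad Y(t)=CX(t-D). \tag{1}
$$

Here $A(t)=-I_3\otimes S(\omega(t))$, $B=[v^\top\ 0\ 0\ 0\ 0]^\top$ and $C=C_0\otimes I_2$, where the $i$th row of $C_0$ is $[-1\ \ p_i^\top]$.

We use only the following properties, which are also assumed in [1]. The results therefore hold for any system (1), of any dimension, that has them.

- **A1.** $A(t)$ is measurable and skew-symmetric, $\|A(t)\|\le a$ for some constant $a$, and $A(t)$ commutes with $\int_s^tA(\tau)\,d\tau$ for all $s,t\ge0$.
- **A2.** $C$ has full column rank.

In the plane, A1 is automatic and A2 says that the landmarks are not collinear.

### B. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $z_+=\max\{z,0\}$. By A1, $A(t)$ commutes with the integral of $A$ over any interval. Hence the transition matrix $\Phi(t,s)=\exp\int_s^tA(\tau)\,d\tau$ is orthogonal and commutes with every value of $A$.

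Fix a gain $\varepsilon>0$ and symmetric positive definite matrices $\Sigma$ and $P(0)$. Put $Q=C^\top\Sigma C$, and let $m>0$ and $M$ be its smallest and largest eigenvalues. The information matrix $P$ solves

$$
\dot P=-\varepsilon P-A^\top P-PA+Q. \tag{2}
$$

**Lemma 1.** Let $\beta$ solve $\dot\beta=m-\varepsilon\beta$ with $\beta(0)=\beta_0:=\min\{\lambda_{\min}(P(0)),\,m/\varepsilon\}$. Then $\beta$ is nondecreasing, $\beta\le m/\varepsilon$, and $P(t)\ge\beta(t)I$.

*Proof.* The first two claims follow from $\beta_0\le m/\varepsilon$. Since $A^\top=-A$,

$$
P(t)=e^{-\varepsilon t}\Phi(t,0)P(0)\Phi^\top(t,0)+\int_0^te^{-\varepsilon(t-s)}\Phi(t,s)Q\Phi^\top(t,s)\,ds. \tag{3}
$$

As $\Phi$ is orthogonal, this is at least $\big(e^{-\varepsilon t}\beta_0+m\int_0^te^{-\varepsilon(t-s)}ds\big)I=\beta(t)I$. ∎

## III. PREDICTOR OBSERVER

With the correction term $f=P^{-1}C^\top\Sigma(Y-\hat Y)$, the observer of [1] is

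$$
\begin{aligned}
\dot{\hat X}(t)&=A(t)\hat X(t)+B(t)+\Phi(D,0)f(t),\\
\hat Y(t)&=C\hat X(t-D)+C\int_{t-D}^t\Phi(t-\theta,0)f(\theta)\,d\theta .
\end{aligned} \tag{4}
$$

It predicts with the values of $A$ on $[0,D]$, whereas the plant evolves with the current value $A(t)$. We measure this mismatch by

$$
h=\sup_{s\ge0}\int_0^D\|A(x)-A(s)\|\,dx . \tag{5}
$$

In the plane, the integrand is $|\omega(x)-\omega(s)|$.

## IV. OBSERVER SYNTHESIS

The function $\mathcal U(x,t)=CX(t+x-D)$, $x\in[0,D]$, satisfies $\mathcal U_t=\mathcal U_x$ and $\mathcal U(0,t)=Y(t)$. The ODE-PDE form of the observer consists of the first line of (4) together with

$$
\hat{\mathcal U}_t=\hat{\mathcal U}_x+C\Phi(x,0)f(t),\qquad \hat{\mathcal U}(D,t)=C\hat X(t),\qquad \hat Y(t)=\hat{\mathcal U}(0,t). \tag{6}
$$

The errors $\tilde X=X-\hat X$ and $\tilde{\mathcal U}=\mathcal U-\hat{\mathcal U}$ obey

$$
\begin{aligned}
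\dot{\tilde X}&=A\tilde X-\Phi(D,0)f, & f(t)&=P^{-1}(t)C^\top\Sigma\,\tilde{\mathcal U}(0,t),\\
\tilde{\mathcal U}_t&=\tilde{\mathcal U}_x-C\Phi(x,0)f, & \tilde{\mathcal U}(D,t)&=C\tilde X(t).
\end{aligned} \tag{7}
$$

Transport equations are understood along the lines $x+t=\text{const}$. This includes classical solutions and allows any $\tilde{\mathcal U}(\cdot,0)\in L_2[0,D]$. The size of the error is

$$
E(t)=\Big(\|\tilde X(t)\|^2+\int_0^D\|\tilde{\mathcal U}(x,t)\|^2dx\Big)^{1/2}.
$$

Following [1]–[3], set

$$
Z(t)=\Phi(0,D)\tilde X(t),\qquad \mathcal W(x,t)=\tilde{\mathcal U}(x,t)-C\Phi(x,0)Z(t).
$$

Then $\|Z\|=\|\tilde X\|$. Differentiate, using (7) and the commutation of $\Phi$ with $A$. The two terms in $\mathcal W_t$ that contain $f$ cancel, and

$$
\dot Z=AZ-f,\qquad \mathcal W_t-\mathcal W_x=C\Phi(x,0)\big(A(x)-A(t)\big)Z(t),\qquad \mathcal W(D,t)=0. \tag{8}
$$

**Theorem 1.** Assume A1, A2 and

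$$
Mh<m. \tag{9}
$$

Let $\varepsilon>0$ be arbitrary, and let $\mu$ be the unique number in $(0,\varepsilon]$ with

$$
Mh\,e^{\mu D}=m\,(1-\mu/\varepsilon). \tag{10}
$$

There is a constant $c$, independent of the initial error, such that every solution of (7) satisfies

$$
E(t)\le c\,e^{-\mu t}E(0)\quad(t\ge0),\qquad \sup_{x\in[0,D]}\|\tilde{\mathcal U}(x,t)\|\le c\,e^{-\mu t}E(0)\quad(t>D). \tag{11}
$$

*Proof.* See Appendix A.

We now state the main theorem of [1]. Its thresholds depend on constants $\kappa_1,T>0$ and on

$$
\gamma=\sup_{t\ge0}\int_0^D\|A(x)-A(t)\|^2dx,
$$

through the quantities

$$
\upsilon_1=\frac{2\kappa_1\big[(1+2/e)\,m-\kappa_1\|\Sigma C\|^2\big]}{\gamma\|C\|^2},\qquad
\upsilon_2=\frac{D(D+1)(D+2)\gamma\|C\|^2+2\kappa_1^2\|\Sigma C\|^2}{4\kappa_1m}-\frac12 .
$$

The threshold $D_{\max}$ is the positive root of $z(z+1)(z+2)=\upsilon_1$, and is infinite if $\gamma=0$. The thresholds $\varepsilon_{\min}<\varepsilon_{\max}$ are the roots of $\varepsilon Te^{-\varepsilon T}=\upsilon_2$. In [1] these roots are written with Cardano's formula and the Lambert function.

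**Theorem 2** ([1, Theorem 1]). Assume A1, A2 and

1. $0<D<D_{\max}$,
2. $0<\varepsilon_{\min}<\varepsilon<\varepsilon_{\max}$.

Then $\tilde X(t)\to0$, $\tilde{\mathcal U}(x,t)\to0$ for every $x\in[0,D]$, and the error system is globally exponentially stable in the norm $E$.

*Proof.* See Appendix B, where condition 1 alone is shown to imply (9).

**Remark 1.** One estimate in [1] uses $\gamma$ as a pointwise bound on $\|A(x)-A(t)\|^2$. Appendix B covers that meaning of $\gamma$ too. It also covers any larger value, such as a supremum over a class of inputs. The first bound in (11) has the form of [1, Theorem 2], with different constants.

**Remark 2.** The stability is uniform in the initial time. By (3), $\beta_0I\le P(t_0)\le\max\{\|P(0)\|,M/\varepsilon\}I$ for every $t_0\ge0$. The proof can therefore be restarted at $t_0$, with the same $\mu$ and with $c$ independent of $t_0$.

**Remark 3.** Suppose that $Q$ commutes with every $A(t)$, as it does in the plane when $\Sigma$ is a multiple of the identity. The substitution

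$$
(\tilde X,\ C,\ P)\mapsto(Q^{1/2}\tilde X,\ CQ^{-1/2},\ Q^{-1/2}PQ^{-1/2})
$$

preserves the form of (2) and (7) and replaces $Q$ by $I$. Theorem 1 then holds with $m=M=1$ in (9) and (10). In this case $h<1$ suffices for every noncollinear landmark configuration.

## V. OBSERVER IMPLEMENTATION

The results also apply to the PDE-free realization (4). Take a solution with square-integrable histories of $\hat X$ and $f$ on $[-D,0]$, and define

$$
\hat{\mathcal U}(x,t)=C\hat X(t+x-D)+C\int_{t+x-D}^t\Phi(t+x-\theta,0)f(\theta)\,d\theta .
$$

Along a line $x+t=\text{const}$ only the upper limit of integration varies, so $\hat{\mathcal U}_t-\hat{\mathcal U}_x=C\Phi(x,0)f(t)$. The values at $x=D$ and $x=0$ are $C\hat X(t)$ and $\hat Y(t)$. Thus (6) holds.

## VI. NUMERICAL EXAMPLE: WHEELED MOBILE ROBOT

The robot of [1] has landmarks at $(1,3)$, $(3,1)$ and $(4,4)$, weight $\Sigma=0.5I$, and angular velocity $\omega(t)=2\sin(0.04\pi t)$ rad/s. The eigenvalues of $C_0^\top C_0$ are $4$ and $(51\pm\sqrt{2537})/2$, so $M/m>160$. From (5),

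$$
2D\le h\le 2D+0.04\pi D^2 .
$$

By (17) below, condition 1 of Theorem 2 forces $D<3$ ms, whatever the value of $\kappa_1$. Remark 3 guarantees convergence for every $D\le0.48$ s and every $\varepsilon>0$. This is still conservative, since the simulations in [1] converge for delays up to about $1.5$ s when the gain is large enough.

## VII. CONCLUSIONS

The convergence theorem of [1] follows from one cancellation and one scalar integration. Under A1, A2 and the condition $Mh<m$, which is weaker than the original delay bound, the observer converges exponentially for every positive gain, with the rate given by (10). The condition is sufficient only, and the exact delay margin is not determined here.

## VIII. APPENDIX

### A. Proof of Theorem 1

*Step 1: solve the transport equation.* Let $g(x)=\mathcal W(x,0)$ on $[0,D]$ and $g(x)=0$ for $x>D$. Integrate (8) along the line $s\mapsto(t+x-s,\,s)$, from $s=(t+x-D)_+$ to $s=t$. The starting value of $\mathcal W$ is $g(t+x)$, so

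$$
\begin{gathered}
\tilde{\mathcal U}(x,t)=C\Phi(x,0)Z(t)+g(t+x)+C\Delta(x,t),\\
\|\Delta(x,t)\|\le\int_{(t+x-D)_+}^t\|A(t+x-s)-A(s)\|\,\|Z(s)\|\,ds .
\end{gathered} \tag{12}
$$

*Step 2: cancel the feedback.* Put $\xi=PZ$. By (2), (7) and (8),

$$
\dot\xi=(A-\varepsilon I)\xi+QZ-C^\top\Sigma\,\tilde{\mathcal U}(0,t).
$$

Inserting (12) at $x=0$ removes $QZ$ and leaves

$$
\dot\xi=(A-\varepsilon I)\xi-C^\top\Sigma g(t)-Q\Delta(0,t).
$$

Since $A$ is skew-symmetric, the locally absolutely continuous function $\|\xi\|$ satisfies, almost everywhere,

$$
\frac{d}{dt}\|\xi\|\le-\varepsilon\|\xi\|+\|C^\top\Sigma g(t)\|+M\|\Delta(0,t)\| . \tag{13}
$$

*Step 3: integrate.* Put $\eta(t)=e^{\mu t}\|\xi(t)\|/\beta(t)$. By Lemma 1, $\eta(t)\ge e^{\mu t}\|Z(t)\|$. From (13) and $\dot\beta=m-\varepsilon\beta$,

$$
\dot\eta\le-\frac{m-\mu\beta}{\beta}\,\eta+\frac{e^{\mu t}}{\beta}\Big(\|C^\top\Sigma g(t)\|+M\|\Delta(0,t)\|\Big).
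$$

Here $m-\mu\beta\ge Mhe^{\mu D}$, by $\beta\le m/\varepsilon$ and (10). Now use (12), the monotonicity of $\beta$, and the fact that $g$ vanishes beyond $D$:

$$
\dot\eta(t)\le\frac{e^{\mu D}}{\beta_0}\|C^\top\Sigma g(t)\|+Me^{\mu D}\left[\int_{(t-D)_+}^t\|A(t-s)-A(s)\|\,\frac{\eta(s)}{\beta(s)}\,ds-h\,\frac{\eta(t)}{\beta(t)}\right]. \tag{14}
$$

Integrate over $t\in[0,\tau]$ and exchange the order of integration. The bracket contributes

$$
\int_0^\tau\frac{\eta(s)}{\beta(s)}\left[\int_0^{\min\{D,\,\tau-s\}}\|A(x)-A(s)\|\,dx-h\right]ds,
$$

which is nonpositive by (5). Hence, for all $\tau\ge0$,

$$
e^{\mu\tau}\|\tilde X(\tau)\|\le\eta(\tau)\le K:=\frac1{\beta_0}\Big(\|P(0)\|\,\|\tilde X(0)\|+e^{\mu D}\int_0^D\|C^\top\Sigma g(x)\|\,dx\Big). \tag{15}
$$

*Step 4: read off the sensor error.* Substituting (15) into (12) gives

$$
\|\tilde{\mathcal U}(x,t)\|\le\|g(t+x)\|+\|C\|\big(1+2aDe^{\mu D}\big)Ke^{-\mu t}. \tag{16}
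$$

The first term vanishes for $t>D$, so its $L_2[0,D]$ norm is at most $e^{\mu(D-t)}\|g\|_{L_2}$ for every $t\ge0$. Also $\|g\|_{L_2}\le(1+\sqrt D\,\|C\|)E(0)$, so $K$ is at most a constant times $E(0)$. Thus (15) and (16) give (11). ∎

### B. Proof of Theorem 2

The Cauchy–Schwarz inequality gives $h^2\le D\gamma$. With the pointwise meaning of $\gamma$ in Remark 1, $h^2\le D^2\gamma$. In both cases $h^2\le D(D+1)\gamma$.

If $\gamma=0$, then $h=0$ and (9) holds. Otherwise, condition 1 says that $D(D+1)(D+2)<\upsilon_1$. This is the first inequality in

$$
\begin{aligned}
\Big(1+\frac2e\Big)m&>\frac{D(D+1)(D+2)\gamma\|C\|^2}{2\kappa_1}+\kappa_1\|\Sigma C\|^2\\
&\ge\frac{h^2\|C\|^2}{\kappa_1}+\kappa_1\|\Sigma C\|^2\ \ge\ 2h\,\|C\|\,\|\Sigma C\|\ \ge\ 2Mh .
\end{aligned} \tag{17}
$$

Since $1+2/e<2$, condition (9) holds, and Theorem 1 gives all the conclusions. ∎
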